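# Uniform consistency of proportion estimators for Gamma random variables: a short proof via an exact second moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent Gamma random variables, Chen constructed estimators of the proportion of means that violate a bounded or a one-sided null hypothesis, and of weighted versions of the null proportion, and proved that they are uniformly consistent. We give one short, elementary proof for all three constructions. Each estimator is a single integral of an unbiased estimator of $e^{\iota s\mu}$, whose variance is computed exactly from Vandermonde's identity. The proof uses no asymptotics of special functions and no case distinction on the shape parameter. It recovers the original variance bounds and consistency classes, removes two of the conditions defining each class, and widens the range of the tuning parameter.

**Keywords:** Composite null hypothesis · Dirichlet integral · Gamma family · proportion of false null hypotheses · unbiased estimation

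## 1 Introduction

An adaptive multiple testing procedure needs an estimate of the fraction of hypotheses that are false. Standard estimators, such as those of Storey, Taylor and Siegmund (2004) and Meinshausen and Rice (2006), are designed for p-values that are uniform under the null. A composite null usually does not supply such p-values. Chen (2019b) avoided them for the Gamma family by estimating, without bias, a smooth approximation to the indicator of the null set. The main result of that article is the uniform consistency of the resulting estimators, and our purpose is to simplify its proof.

### 1.1 Review of existing works

The approach originates in the Fourier method of Jin (2008) and Jin and Cai (2007) for Gaussian means. Chen (2019a) carried it to other families for a point null, and Chen (2019b) to composite nulls.

The hard step in Chen (2019b) is the variance bound. The estimators are integrals of oscillating power series, and each series is first replaced by a majorant with positive terms. The second moment of the majorant is then estimated using Bessel asymptotics, a splitting of the range of integration, Stirling's formula, and the asymptotics of $\sum_n z^{n/2}/\sqrt{n!}$. One such estimate is imported from Chen (2019a), and a second is proved for the one-sided null. Consistency is then derived separately for each construction and for two ranges of the shape parameter. We know of no other proof.

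The identity that replaces these estimates is classical. It is a form of Weber's second exponential integral (Watson 1944, §13.31). Baringhaus and Taherizadeh (2010) and Hadjicosta and Richards (2018) use the same kernel, at real arguments, for goodness-of-fit testing; see Example 2.7, equation (3.4) and Theorem 3.5 of the latter. The variance formula is also an instance of the series for variances of unbiased estimators studied by Abbey and David (1970) and Morris (1983). We prove what we need directly.

### 1.2 Main contributions and summary of results

Theorems 1–3 below contain Theorems 2–7 of Chen (2019b), for the same estimators. Three observations shorten the proof.

- **The oscillation should be kept.** The second moment of the oscillating series has a closed form, which is easier to obtain than an estimate for its majorant.
- **The three constructions have one form.** After centering, each is an integral of that series against a bounded multiple of $ds/s$. Minkowski's inequality therefore bounds all three variances at once.
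- **The bias condition suffices.** It forces the proportion to be at least of order $1/\ln m$, where $m$ is the number of hypotheses. The standard deviation is at most a negative power of $m$, so no further growth condition is needed.

The estimators and their complex forms are Chen's. Our bias estimate is a condensed version of the argument in Chen (2019b), including its use of a difference quotient. No result of Chen (2019a,b) is assumed.

### 1.3 Notations and conventions

We write $\iota=\sqrt{-1}$, $(\sigma)_n=\Gamma(\sigma+n)/\Gamma(\sigma)$ and $\operatorname{sgn}0=0$. For a random variable $Y$, $\mathbb V(Y)$ is its variance and $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$. For a function $f$ on an interval, $\|f\|_\infty=\sup|f|$ and $\|f\|_{\rm TV}$ is its total variation. Constants $C$ depend only on the objects $\sigma,a,b,\omega$ fixed below. Constants $C'$ may also depend on $\phi$ and $\gamma$. Neither depends on $m$, $t$ or the means.

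### 1.4 Organization of article

Section 2 sets up the problem. Sections 3 and 4 state the results and compare them with the original ones, and Section 5 is a brief discussion. Appendix A proves two lemmas, and Appendix B proves the three theorems together.

## 2 Preliminaries

### 2.1 The Gamma family and the estimation problem

Fix the shape parameter $\sigma>0$. Let $z_1,\dots,z_m$ be independent, with $z_i$ having density

$$
\frac{(1-\theta_i)^\sigma}{\Gamma(\sigma)}\,x^{\sigma-1}e^{-(1-\theta_i)x},\qquad x>0,\quad \theta_i<1 .
$$

Put $\xi_i=(1-\theta_i)^{-1}$, so that $z_i$ has mean $\mu_i=\sigma\xi_i$. Fix $0<a<b$. The null set $\Theta_0$ for the means is either $(a,b)$, the *bounded null*, or $(0,b)$, the *one-sided null*. The proportion of false nulls is

$$
\pi_{1,m}=1-m^{-1}\sum_{i=1}^m 1_{\Theta_0}(\mu_i).
$$

Let $\delta_m$ be the smallest nonzero number among the $|\mu_i-c|$, where $c\in\{a,b\}$ for the bounded null and $c=b$ for the one-sided null. If there is no such number, set $\delta_m=\infty$. Define also

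$$
\kappa=\max\{1,\sigma\},\qquad u_m=\min_i(1-\theta_i),\qquad 
V_m(t)=\frac{e^{4\kappa t/u_m}}{m^2}\sum_{i=1}^m(t\xi_i)^{3/4-\sigma}.
$$

In Chen's notation, $u_m$ is $u_{3,m}$, and $\delta_m/\sigma$ is $\tilde u_{3,m}$ for the bounded null and $\check u_{3,m}$ for the one-sided null.

### 2.2 Matching functions and uniform consistency

Throughout, $Z$ is a Gamma variable with shape $\sigma$ and mean $\mu$. A *matching function* $K(t,x)$ is one for which $\psi(t,\mu)=\mathbb EK(t,Z)$ tends to $1_{\Theta_0}(\mu)$ as $t\to\infty$. It yields the estimator

$$
\hat\varphi_m(t)=1-m^{-1}\sum_{i=1}^mK(t,z_i).\tag{1}
$$

We write $e_m(t)=\hat\varphi_m(t)-\mathbb E\hat\varphi_m(t)$. For $m\ge2$ and a fixed tuning parameter $\gamma>0$, the estimator is evaluated at

$$
t_m=\frac{\gamma\,u_m\ln m}{4\kappa}.\tag{2}
$$

Let $\pi_m\neq0$ denote the quantity being estimated. A sequence $(\mathcal Q_m)$ of sets of mean vectors is a *uniform consistency class* if

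$$
\sup_{\boldsymbol\mu\in\mathcal Q_m}\Pr\nolimits_{\boldsymbol\mu}\left\{\left|\pi_m^{-1}\hat\varphi_m(t_m)-1\right|>\varepsilon\right\}\longrightarrow0\qquad\text{for every }\varepsilon>0.\tag{3}
$$

An $o(\cdot)$ condition defining a class is understood to hold uniformly on $\mathcal Q_m$.

Definition 1 of Chen (2019b) writes the supremum over $\boldsymbol\mu$ inside the convergence in probability. Since the law of the data changes with $\boldsymbol\mu$, we read it as (3), which is what the proofs there establish. That definition also permits a supremum over $t$, although the theorems use the single value $t_m$. The remark ending Appendix B covers such a supremum.

### 2.3 The point-null kernel and the Dirichlet integral

Fix an even probability density $\omega$ of bounded variation on $[-1,1]$. Means equal to an endpoint $c$ are handled by the kernel of Chen (2019a),

$$
P_c(t,x)=\int_{-1}^1\sum_{n\ge0}\frac{(-tsx)^n\cos(n\pi/2+tsc/\sigma)}{n!\,(\sigma)_n}\,\omega(s)\,ds .
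$$

Expectations will be expressed through

$$
\Omega(v)=\int_{-1}^1\omega(s)\cos(vs/\sigma)\,ds,\qquad D(v)=\frac1\pi\int_0^v\frac{\sin y}{y}\,dy .
$$

## 3 Results for the Gamma family

### 3.1 The case of a bounded null

For $\phi$ continuous and of bounded variation on $[a,b]$, let

$$
B_\phi(t,x)=\frac t{2\pi}\int_a^b\phi(y)\,dy\int_{-1}^1\sum_{n\ge0}\frac{(ts\sigma x)^n\cos(n\pi/2-tsy)}{n!\,(\sigma)_n}\,ds .
$$

Chen's Construction I is the estimator (1) with $K=B_1-\frac12(P_a+P_b)$, where $B_1$ corresponds to $\phi\equiv1$.

**Theorem 1.** *For Construction I,*

$$
\psi(t,\mu)=D(t(\mu-a))-D(t(\mu-b))-\tfrac12\Omega(t(\mu-a))-\tfrac12\Omega(t(\mu-b)),
$$

*which tends to $1_{(a,b)}(\mu)$ as $t\to\infty$. For every $t>0$, $\mathbb V\{e_m(t)\}\le CV_m(t)$. For every $\gamma\in(0,2)$, the condition*

$$
t_m^{-1}(1+\delta_m^{-1})=o(\pi_{1,m})\tag{4}
$$

*defines a uniform consistency class.*

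This contains Theorems 2 and 3 of Chen (2019b). The variance bound there is $C(1+t^2)V_m(t)$ for large $t$. The classes there use (2) with $\gamma<1$, or $\gamma\le1$ when $\sigma>11/4$. Besides (4), they require $t_m\to\infty$ and

$$
\begin{aligned}
\{\max_i(1-\theta_i)\}^{\sigma-3/4}\,t_m^{11/4-\sigma}&=o(m^{1-\gamma}\pi_{1,m}^2)&&\text{if }\sigma\ge3/4,\\
u_m^2(\ln m)^{11/4-\sigma}&=o(m^{1-\gamma}\pi_{1,m}^2)&&\text{if }\sigma\le3/4 .
\end{aligned}
$$

They are therefore subclasses of those in Theorem 1.

### 3.2 The case of a one-sided null

Let

$$
S(t,x)=\frac t{2\pi}\int_0^1dy\int_{-1}^1\sum_{n\ge0}\cos(n\pi/2-tysb)\frac{(tys\sigma x)^n}{n!}\left\{\frac{\sigma x}{(\sigma)_{n+1}}-\frac b{(\sigma)_n}\right\}ds .
$$

Chen's Construction II is the estimator (1) with $K=\frac12-S-\frac12P_b$.

**Theorem 2.** *For Construction II,*

$$
\psi(t,\mu)=\tfrac12-D(t(\mu-b))-\tfrac12\Omega(t(\mu-b)),
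$$

*which tends to $1_{(0,b)}(\mu)$ as $t\to\infty$. For every $t>0$, $\mathbb V\{e_m(t)\}\le CV_m(t)$. For every $\gamma\in(0,2)$, the condition*

$$
t_m^{-1}\delta_m^{-1}=o(\pi_{1,m})\tag{5}
$$

*defines a uniform consistency class.*

This contains Theorems 4 and 5 of Chen (2019b). To compare them, put $\kappa^*=\max\{1,\sqrt2\sigma\}\ge\kappa$. The variance bound there, asserted for large $t$, equals

$$
C\,(t/u_m)^2\,e^{4(\kappa^*-\kappa)t/u_m}\,V_m(t),
$$

so it follows from ours as soon as $t\ge u_m$. The speeds there are $\gamma^*u_m\ln m/(4\kappa^*)$ with $\gamma^*\le1$, which is (2) with $\gamma=\gamma^*\kappa/\kappa^*\le1$. The classes there impose (5), together with $t_m\to\infty$ and a growth condition depending on $\sigma$.

## 4 Extension of the result for a bounded null

Let $\phi$ be continuous and of bounded variation on $[a,b]$, and take $\delta_m$ as for the bounded null. The target and its estimator are now

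$$
\check\pi_{0,m}=m^{-1}\sum_{i=1}^m\phi(\mu_i)1_{(a,b)}(\mu_i),\qquad 
\hat\varphi_m(t)=m^{-1}\sum_{i=1}^mK(t,z_i),
$$

where $K=B_\phi-\frac12\{\phi(a)P_a+\phi(b)P_b\}$.

For $\mu,y\in[a,b]$, put $W_\mu(y)=\{\phi(y)-\phi(\mu)\}/(\mu-y)$ if $y\ne\mu$, and $W_\mu(\mu)=0$. The regularity condition we need is

$$
\sup_{\mu\in[a,b]}\left(\|W_\mu\|_\infty+\|W_\mu\|_{\rm TV}\right)<\infty .\tag{6}
$$

Condition C3) of Chen (2019b) implies (6), because it bounds the supremum and the variation of this quotient on each side of $\mu$, uniformly in $\mu$.

**Theorem 3.** *For the extension,*

$$
\mathbb EB_\phi(t,Z)=\frac1\pi\int_a^b\phi(y)\frac{\sin\{t(\mu-y)\}}{\mu-y}\,dy,\tag{7}
$$

*and $\psi(t,\mu)=\mathbb EK(t,Z)$ tends to $\phi(\mu)1_{(a,b)}(\mu)$ as $t\to\infty$. For every $t>0$,*

$$
\mathbb V\{e_m(t)\}\le C\|\phi\|_\infty^2(1+t^2)V_m(t).
$$

*If (6) holds, then for every $\gamma\in(0,2)$ the condition $t_m^{-1}(1+\delta_m^{-1})=o(|\check\pi_{0,m}|)$ defines a uniform consistency class.*

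This contains Theorems 6 and 7 of Chen (2019b), whose classes are those described after Theorem 1 with $\check\pi_{0,m}$ in place of $\pi_{1,m}$.

## 5 Discussion

Keeping the oscillation of the series gives a variance of order at most $m^{-1}e^{2\kappa t/u_m}$; see (13). This halves the exponent in $V_m(t)$, which explains the range $\gamma<2$. It also shows that the thresholds $\sigma=3/4$ and $\sigma=11/4$ play no role in consistency. We do not claim that the range $\gamma<2$ is optimal.

Two limitations of the original results remain. The speed (2) depends on the unknown largest mean, and the classes contain only proportions of larger order than $1/\ln m$.

## Appendix A. Auxiliary results and their proofs

### A.1 An exact second moment

Define the entire function $H$ and the kernel $L$ by

$$
H(w)=\sum_{n\ge0}\frac{w^n}{n!\,(\sigma)_n},\qquad L(s,x)=H(\iota s\sigma x).
$$

**Lemma 1.** *For $s\ge0$, we have $\mathbb EL(s,Z)=e^{\iota s\mu}$ and*

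$$
\|L(s,Z)-e^{\iota s\mu}\|_2^2=H(s^2\mu^2)-1\le\sigma^{-1}(s\mu)^2e^{2s\mu}.
$$

*Proof.* The variable $X=\sigma Z/\mu$ has moments $\mathbb EX^n=(\sigma)_n$. Dividing Vandermonde's identity

$$
\binom{\sigma+j+k-1}{k}=\sum_l\binom jl\binom{\sigma+k-1}{k-l}
$$

by $j!\,(\sigma)_k$ gives

$$
\frac{(\sigma)_{j+k}}{j!\,k!\,(\sigma)_j(\sigma)_k}=\sum_{l=0}^{\min(j,k)}\frac1{(j-l)!\,(k-l)!\,l!\,(\sigma)_l}.
$$

Multiply by $p^jq^k$ and sum over $j,k\ge0$ to obtain

$$
\mathbb E\{H(pX)H(qX)\}=e^{p+q}H(pq).\tag{8}
$$

For $p,q\ge0$ all terms are nonnegative, so the interchanges are valid. That case gives absolute convergence, and hence (8), for all complex $p,q$.

Put $r=s\mu$, so that $L(s,Z)=H(\iota rX)$. The choice $(p,q)=(\iota r,0)$ gives the mean, and $(p,q)=(\iota r,-\iota r)$ gives $\mathbb E|L(s,Z)|^2=H(r^2)$. Finally, $(\sigma)_{n+1}\ge\sigma\,n!$ implies

$$
H(r^2)-1\le\frac{r^2}\sigma\sum_{n\ge0}\left(\frac{r^n}{n!}\right)^2\le\frac{r^2}{\sigma}e^{2r}.\qquad\square
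$$

### A.2 Oscillatory integrals

**Lemma 2.** *Let $v\neq0$. If $f$ has bounded variation on a compact interval $J$, then*

$$
\left|\int_Jf(y)e^{\iota vy}\,dy\right|\le\frac{2\|f\|_\infty+\|f\|_{\rm TV}}{|v|}.\tag{9}
$$

*Moreover,*

$$
|\Omega(v)|\le C/|v|,\qquad |D(v)-\tfrac12\operatorname{sgn}v|\le1/|v|.\tag{10}
$$

*Proof.* Integration by parts gives (9), and the choice $f=\omega$ gives the bound on $\Omega$. Since $D$ is odd and $\int_0^\infty y^{-1}\sin y\,dy=\pi/2$, the last bound follows by applying (9), at frequency $1$, to $f(y)=1/y$ on $[|v|,R]$ and letting $R\to\infty$. $\square$

## Appendix B. Proof of Theorems 1–3

The function $K$ of Theorem 1 is that of Theorem 3 with $\phi\equiv1$, for which (6) is trivial. Steps 1–3 therefore treat the two together.

### Step 1. A common form

Since $L(-s,x)=\overline{L(s,x)}$, the function $s\mapsto e^{-\iota sc}L(s,x)$ has an even real part and an odd imaginary part. The series in $P_c$ is this real part evaluated at $ts/\sigma$. The series in $B_\phi$ is the same real part evaluated at $ts$, with $c=y$. Hence

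$$
\begin{aligned}
P_c(t,x)&=\frac{2\sigma}t\,\Re\int_0^{t/\sigma}\omega(\sigma s/t)\,e^{-\iota sc}L(s,x)\,ds,\\
B_\phi(t,x)&=\frac1\pi\,\Re\int_0^t\hat\phi(s)L(s,x)\,ds,\qquad \hat\phi(s)=\int_a^b\phi(y)e^{-\iota sy}\,dy .
\end{aligned}
$$

For $S$, consider the odd function

$$
F(v)=\Im\{e^{-\iota vb}L(v,x)\}=\sum_{n\ge0}\frac{(v\sigma x)^n\sin(n\pi/2-vb)}{n!\,(\sigma)_n}.
$$

Termwise differentiation shows that the series in $S$ is $F'(tys)$. Its integral over $s\in[-1,1]$ is $2F(ty)/(ty)$, so

$$
S(t,x)=\frac1\pi\int_0^t\Im\{e^{-\iota sb}L(s,x)\}\,\frac{ds}s .
$$

This has the form of the inversion integral of Gil-Pelaez (1951).

We have $L(s,0)=1$ and $\max\{t,t/\sigma\}=\kappa t/\sigma$. Thus each of $P_c$, $B_\phi$, $S$, and hence each $K$, has a representation

$$
K(t,x)=K(t,0)+\Re\int_0^{\kappa t/\sigma}g_t(s)\{L(s,x)-1\}\,\frac{ds}s .\tag{11}
$$

For $P_c$, $B_\phi$ and $S$, the weights $g_t(s)$ are respectively

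$$
\frac{2\sigma s}{t}\,\omega\!\left(\frac{\sigma s}t\right)e^{-\iota sc}\,1_{\{s\le t/\sigma\}},\qquad 
\frac{s\hat\phi(s)}\pi\,1_{\{s\le t\}},\qquad 
\frac{e^{-\iota sb}}{\iota\pi}\,1_{\{s\le t\}} .
$$

The first is bounded by $2\|\omega\|_\infty$ and the third by $1/\pi$. For the second, $|s\hat\phi(s)|$ is at most $t(b-a)\|\phi\|_\infty$ when $s\le t$, and by (9) it is also at most $2\|\phi\|_\infty+\|\phi\|_{\rm TV}$. The weight of $K$ therefore satisfies

$$
\|g_t\|_\infty\le
\begin{cases}
C&\text{in Theorems 1 and 2},\\
\min\{C',\ C(1+t)\|\phi\|_\infty\}&\text{in Theorem 3}.
\end{cases}\tag{12}
$$

### Step 2. Mean and variance

By Lemma 1, $\mathbb E|L(s,Z)-1|\le s\mu(1+\sigma^{-1/2}e^{s\mu})$, so Fubini's theorem applies to (11). Expectations are thus obtained by replacing $L(s,x)$ with $e^{\iota s\mu}$ in Step 1. This gives (7) and

$$
\mathbb EP_c(t,Z)=\Omega(t(\mu-c)),\qquad\mathbb ES(t,Z)=D(t(\mu-b)),
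$$

and with them the stated formulas for $\psi$.

Subtract from (11) its expectation. Minkowski's integral inequality and Lemma 1 give

$$
\|K(t,Z)-\psi(t,\mu)\|_2\le\frac{\|g_t\|_\infty}{\sqrt\sigma}\int_0^{\kappa t/\sigma}\mu e^{s\mu}\,ds=\frac{\|g_t\|_\infty}{\sqrt\sigma}\left(e^{\kappa t\mu/\sigma}-1\right).
$$

By independence,

$$
\mathbb V\{e_m(t)\}\le\frac{\|g_t\|_\infty^2}{\sigma m^2}\sum_{i=1}^m\left(e^{\kappa t\xi_i}-1\right)^2\le\frac{C'}m\,e^{2\kappa t/u_m}.\tag{13}
$$

The function $r^{\sigma+5/4}e^{-2\kappa r}$ is bounded on $(0,\infty)$, so

$$
(e^{\kappa r}-1)^2\le\kappa^2r^2e^{2\kappa r}\le Cr^{3/4-\sigma}e^{4\kappa r}\qquad(r>0).
$$

With $r=t\xi_i$, the first inequality in (13) yields $\mathbb V\{e_m(t)\}\le C\|g_t\|_\infty^2V_m(t)$. Together with (12), this proves all three variance bounds.

### Step 3. Bias

In Theorem 2, put $h=1_{(0,b)}$ and $\beta_m=\delta_m^{-1}$. In the other two, put $h=\phi1_{(a,b)}$ and $\beta_m=1+\delta_m^{-1}$, and assume (6). We claim that

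$$
|\psi(t,\mu)-h(\mu)|\le C'\beta_m/t\qquad\text{for }\mu\in\{\mu_1,\dots,\mu_m\}.\tag{14}
$$

For each relevant endpoint $c$, either $\mu=c$ or $|\mu-c|\ge\delta_m$. Since $D(0)=0$ and $\Omega(0)=1$, (10) gives

$$
|D(t(\mu-c))-\tfrac12\operatorname{sgn}(\mu-c)|+|\Omega(t(\mu-c))-1_{\{\mu=c\}}|\le\frac C{t\delta_m}.\tag{15}
$$

This proves (14) for the one-sided null, where $h(\mu)=\frac12-\frac12\operatorname{sgn}(\mu-b)-\frac121_{\{\mu=b\}}$.

For the bounded null, (15) handles the terms $P_a$ and $P_b$. It remains to show that $\mathbb EB_\phi(t,Z)$ is within $C'\beta_m/t$ of $\phi(\mu)$, $\phi(\mu)/2$ or $0$, according as $\mu$ is in the interior of $[a,b]$, at an endpoint, or outside.

If $\mu\notin[a,b]$, the function $y\mapsto\phi(y)/(\mu-y)$ has supremum norm and variation at most $C'/\delta_m$, so (9) applies directly to (7). If $\mu\in[a,b]$, then (7) equals

$$
\phi(\mu)\{D(t(\mu-a))-D(t(\mu-b))\}+\frac1\pi\int_a^bW_\mu(y)\sin\{t(\mu-y)\}\,dy .
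$$

The first term is covered by (15), and the second is at most $C'/t$ in modulus by (6) and (9). This proves (14). Taking $m=1$ shows that $\psi(t,\mu)\to h(\mu)$ for every $\mu$.

Theorem 3 asserts this limit even without (6). For that, integrate (7) by parts:

$$
\mathbb EB_\phi(t,Z)=\phi(a)D(t(\mu-a))-\phi(b)D(t(\mu-b))+\int_a^bD(t(\mu-y))\,d\phi(y).
$$

By bounded convergence, $D$ may be replaced by $\frac12\operatorname{sgn}$ in the limit. Since $\phi$ is continuous, the limit is again $\phi(\mu)$, $\phi(\mu)/2$ or $0$.

### Step 4. Consistency

Let $\pi_m\ne0$ be the target, $\pi_{1,m}$ or $\check\pi_{0,m}$, and fix $\gamma\in(0,2)$. By (2), (13) and (14),

$$
\|\hat\varphi_m(t_m)-\pi_m\|_2\le C'\left(\beta_m/t_m+m^{\gamma/4-1/2}\right).\tag{16}
$$

Suppose first that $\pi_m\neq1$. Then $\delta_m\le\max_i\mu_i=\sigma/u_m$, for the following reasons.

- In Theorems 1 and 3, some $\mu_i$ lies in $(a,b)$, and $\delta_m\le\mu_i-a$.
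- In Theorem 2, there are means $\mu_j<b\le\mu_i$, and $\delta_m\le b-\mu_j\le\mu_i$.

Consequently

$$
\frac{\beta_m}{t_m}\ge\frac{u_m}{\sigma t_m}=\frac{4\kappa}{\sigma\gamma\ln m}\ge\frac1{\ln m}.
$$

Since $m^{\gamma/4-1/2}\le C'/\ln m$, the second term in (16) is absorbed by the first. If instead $\pi_m=1$, dividing (16) by $\pi_m$ changes nothing. In both cases,

$$
\left\|\frac{\hat\varphi_m(t_m)}{\pi_m}-1\right\|_2\le C'\left(\frac{\beta_m}{t_m|\pi_m|}+m^{\gamma/4-1/2}\right).\tag{17}
$$

The condition defining the class in each theorem is exactly $\beta_m/t_m=o(|\pi_m|)$. The right side of (17) therefore tends to zero uniformly on the class, and Markov's inequality gives (3). This completes the proof of Theorems 1–3. $\square$

**Remark.** By (11) and (12),

$$
\sup_{0<t\le t_m}|e_m(t)|\le C'\int_0^{\kappa t_m/\sigma}\Big|\frac1m\sum_{i=1}^m\{L(s,z_i)-e^{\iota s\mu_i}\}\Big|\,\frac{ds}s .
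$$

By Minkowski's inequality, independence and Lemma 1, the right side has $L^2$ norm at most $C'm^{\gamma/4-1/2}$. For fixed $\rho\in(0,1]$, Step 4 therefore also bounds the $L^2$ norm of $\sup_{\rho t_m\le t\le t_m}|\hat\varphi_m(t)/\pi_m-1|$ by the right side of (17), with $C'/\rho$ in place of $C'$.
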